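# Doubly-Robust LLM-as-a-Judge Revisited: Valid Intervals from a Single Seminorm

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluations of Generative AI systems often rely on human ratings that are incomplete and drawn from the wrong population. Guerdan et al. (2025) correct for both problems with a cross-fitted doubly-robust estimator, and their main theorem states that its studentized error is asymptotically standard normal. In this work, we give a short, self-contained proof of that theorem. The point estimate is a linear functional of a pair of fitted functions, and the standard error is a seminorm of *the same pair*. One inequality therefore replaces the fitted functions by the true ones in the numerator and denominator together, with no separate analysis of the estimated variance. The proof does not require bounded or trimmed nuisance estimates, and it allows the weights to be trained on the target sample. We then deduce the authors' generalization to M-estimators.

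## 1 Introduction

A quality score for a Generative AI system should describe the population in which the system is deployed. In practice, the available raters and outputs differ from that population, and some raters leave items unrated. Guerdan et al. (2025) address this *evaluation sampling bias* by combining a reweighting model with a regression model that uses LLM "persona" ratings as a feature. Their Theorem 3.1 gives valid confidence intervals when both models are consistent and the product of their errors is small.

Existing proofs of such results have two parts. The first expands the point estimate and bounds its remainder terms. The second shows that the estimated variance is consistent. In the closest work on covariate shift, the second part requires trimmed weights and an additional rate condition (Chernozhukov et al., 2023a). Guerdan et al. also pass through a general theory of M-estimators before reaching the mean.

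In this work, we show that the two parts are a single calculation. Our contributions are the following:

- **We prove the full theorem from one seminorm bound.** Beyond elementary inequalities, the proof uses only the law of large numbers, the central limit theorem, and Slutsky's lemma (§3.2 and Appendix A).
- **We analyze the algorithm exactly as stated.** The nuisance estimates may be unbounded, the variance estimate is untrimmed, and the weights may depend on the entire target sample.
- **We derive the M-estimation theorem from the result for means.** This reverses the original order of proof, so Taylor expansions and uniform laws of large numbers are needed only for the extension (Appendix B).

## 2 Preliminaries

We first recall the setting and estimator of Guerdan et al. (2025).

**Probabilistic Framework.** Let $W$ collect the features of a rater and of the content being rated. Let $Y$ be the human rating, $C\in\{0,1\}$ the indicator that it is observed, and $\widehat Y$ the persona rating. These variables have a source law $P_s$ and a target law $P_t$.

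**Assumption 1.**

1. *(No Concept Drift)* $P_s$ and $P_t$ share the conditional law of $Y$ given $W$.
2. *(Surrogates)* $\widehat Y=F(W,\epsilon)$ with $\epsilon$ independent of $(W,C,Y)$. The map $F$ and the law of $\epsilon$ are common to both populations.
3. *(Positivity)* $\pi_0(W):=P_s(C=1\mid W)>0$.
4. *(Ignorability)* Under $P_s$, $Y$ and $C$ are independent given $W$.
5. *(Overlap)* The target law of $W$ has a density $\omega_0$ with respect to its source law.

**Estimation Goal.** We observe two independent i.i.d. samples. The source sample $\mathcal D_s$ contains $N_s$ draws of $(W,C,CY,\widehat Y)$, and the target sample $\mathcal D_t$ contains $N_t$ draws of $(W,\widehat Y)$. The parameter of interest is $\theta_t:=\mathbb E_t[Y]$. The true nuisance functions and weighted residual are

$$
\mu_0(W):=\mathbb E_s[Y\mid W],\qquad \alpha_0(W,C):=C\,\frac{\omega_0(W)}{\pi_0(W)},\qquad r_0:=\alpha_0\,(Y-\mu_0).
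$$

**Notation.** The expectations $\mathbb E_s$ and $\mathbb E_t$ integrate over a fresh observation, holding any fitted function fixed. Their $L^2$ norms are $\|\cdot\|_s$ and $\|\cdot\|_t$. We write $\mathbb P_{N_t}$, $\mathbb P_{N_s}$, and $\mathbb P_k$ for averages over $\mathcal D_t$, $\mathcal D_s$, and the $k$th source fold. The empirical norms are $\|f\|_{N_t}:=(\mathbb P_{N_t}f^2)^{1/2}$ and $\|f\|_k:=(\mathbb P_kf^2)^{1/2}$. Independence and conditioning statements about a fitted function refer to the data and random seed used to fit it. Finally, $\widehat\gamma:=N_t/N_s$.

> **Algorithm 1: Cross-Fitted Doubly-Robust Estimator (Guerdan et al., 2025)**
>
> 1. Independently of the data, partition $\mathcal D_s$ into $K$ folds $\mathcal D_{s,k}$ of size $n=N_s/K$.
> 2. For each $k$, fit $\widehat\mu(W,\widehat Y)$ on $\mathcal D_s\setminus\mathcal D_{s,k}$. Fit $\widehat\alpha(W,C)$ on $\mathcal D_s\setminus\mathcal D_{s,k}$ and $\mathcal D_t$, with $\widehat\alpha(\cdot,0)=0$. Put $\widehat r:=\widehat\alpha\,(Y-\widehat\mu)$ and compute
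>
> $$\widehat\theta_k:=\mathbb P_{N_t}\widehat\mu+\mathbb P_k\widehat r,\qquad \widehat\sigma_k^2:=\|\widehat\mu-\mathbb P_{N_t}\widehat\mu\|_{N_t}^2+\widehat\gamma\,\|\widehat r\|_k^2 .$$
>
> 3. Return $\widehat\theta:=\frac1K\sum_k\widehat\theta_k$ and $\widehat\sigma^2:=\frac1K\sum_k\widehat\sigma_k^2$.

We hold $K$ fixed and suppress the fold index on fitted functions. The only independence properties we use are that, on each fold,

$$
\widehat\mu\text{ is independent of }\mathcal D_t,\qquad (\widehat\mu,\widehat\alpha)\text{ is independent of }\mathcal D_{s,k}. \tag{1}
$$

## 3 Methodology

We first review how Algorithm 1 and its relatives have been analyzed (§3.1). We then state the theorem and reduce it to a single bound (§3.2). Throughout, the nuisance errors are

$$
a:=\widehat\alpha-\alpha_0,\qquad b:=\widehat\mu-\mu_0 .
$$

### 3.1 Existing Proofs and Their Limitations

**Reduction to M-Estimation.** Guerdan et al. (2025) obtain their main theorem from a result on general estimating equations. Its proof involves a consistency argument, two uniform laws of large numbers, a Taylor expansion, convergence of a Jacobian, and a term-by-term analysis of remainders. Consistency of the variance estimate is a further step, for which they refer to standard techniques. Several steps use boundedness of the nuisance *estimates*, which is not a stated hypothesis. The argument also takes $\widehat\alpha$ to be independent of both evaluation samples, whereas Algorithm 1 trains it on $\mathcal D_t$.

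**Mean-Square Convergence of the Score.** A more direct route shows that $\|\widehat r-r_0\|_s\to0$ and then bounds the bias (see Kennedy, 2022). The obstacle is that $\widehat r-r_0$ contains the product $ab$, which the hypotheses control only in $L^1$. To estimate the variance, Chernozhukov et al. (2023b) accordingly assume a bound on $\widehat\alpha$. Chernozhukov et al. (2023a) instead trim $\widehat\alpha$ at a level $\bar\tau_N$ and require $\bar\tau_N\|b\|_s=o_{\mathbb P}(1)$.

*Example.* Let $P_s=P_t$ and $C=1$, let $W$ be uniform on $(0,1)$, and let $Y$ be an independent random sign. Take $a=b=(N_tW)^{-1/3}$. Then $\|a\|_s^2=\|b\|_s^2=3N_t^{-2/3}$, so the rate conditions below hold. However, $\widehat r$ is of order $W^{-2/3}$ near zero, so $\|\widehat r-r_0\|_s=\infty$ at every sample size. Mean-square convergence of the score can therefore fail under the hypotheses of the theorem.

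### 3.2 Seminorm Approach

The result we prove is the following.

**Theorem 3.1.** *Suppose Assumption 1 and the following conditions hold as $N_t\to\infty$.*

1. *(Sample Sizes) $\widehat\gamma\to\gamma\in(0,\infty)$.*
2. *(Nuisance Convergence) On each fold, $\|a\|_s+\|b\|_s+\sqrt{N_t}\,\|a\|_s\|b\|_s=o_{\mathbb P}(1)$.*
3. *(Boundedness) For some constant $B$, $|Y|\le B$ and $\alpha_0\le B$ almost surely under $P_s$.*

*Then the output of Algorithm 1 satisfies*

$$
\widehat\theta=\mathbb P_{N_t}\mu_0+\mathbb P_{N_s}r_0+o_{\mathbb P}(N_t^{-1/2}),\qquad
\widehat\sigma^2\xrightarrow{\mathbb P}\sigma^2:=\mathrm{Var}_t[\mu_0]+\gamma\,\mathbb E_s\big[\alpha_0^2\,\mathrm{Var}_s(Y\mid W)\big].
$$

*If $\sigma^2>0$, then*

$$
\widehat\sigma^{-1}\sqrt{N_t}\,(\widehat\theta-\theta_t)\Rightarrow\mathcal N(0,1).
$$

*In that case, for every $\delta\in(0,1)$, the interval $\widehat\theta\pm z_{1-\delta/2}\,\widehat\sigma/\sqrt{N_t}$ covers $\theta_t$ with probability tending to $1-\delta$, where $z_q$ is the standard normal $q$-quantile.*

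This is Theorem 3.1 of Guerdan et al., with the hypotheses of their Theorems B.2 and B.4 written out. They impose the rate conditions under both $P_s$ and $P_t$, while we need them only under $P_s$. Because we use only (1), the proof also covers $K=1$ with externally fitted nuisances, which is the setting of their Theorem B.2 and Corollary B.3.

Our approach is to treat both outputs of a fold as functions of one object. For a function $f$ of a target observation and a function $g$ of a source observation, define

$$
T(f,g):=\mathbb P_{N_t}f+\mathbb P_kg,\qquad S(f,g):=\Big(\|f-\mathbb P_{N_t}f\|_{N_t}^2+\widehat\gamma\,\|g\|_k^2\Big)^{1/2}.
$$

Then $\widehat\theta_k=T(\widehat\mu,\widehat r)$ and $\widehat\sigma_k=S(\widehat\mu,\widehat r)$. The map $T$ is linear, and $S$ is the Euclidean norm of a linear map. Hence both $S$ and

$$
\rho:=\sqrt{N_t}\,|T|+S
$$

are seminorms. The triangle inequality gives

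$$
\sqrt{N_t}\,\big|\widehat\theta_k-T(\mu_0,r_0)\big|+\big|\widehat\sigma_k-S(\mu_0,r_0)\big|\;\le\;\rho(b,\ \widehat r-r_0). \tag{2}
$$

It remains to show that the right side vanishes, since $T(\mu_0,r_0)$ and $S(\mu_0,r_0)$ involve only i.i.d. averages of fixed bounded functions. We do so in Appendix A. The product $ab$ causes no difficulty there because a finite vector has $\ell_2$ norm at most its $\ell_1$ norm. The $L^1$ bound that removes $ab$ from the point estimate thus also removes it from the standard error.

## 4 Related Work

The ingredients of our proof have precedents, which we record here.

**Doubly-Robust Estimation Under Sampling Bias.** The estimator descends from augmented inverse probability weighting (Robins et al., 1994) and cross-fitted debiased machine learning (Chernozhukov et al., 2018). Theorems 3.1 and B.1 are due to Guerdan et al. (2025). The closest earlier result is the two-sample theorem of Chernozhukov et al. (2023a), which also allows weights trained on the target sample. Ulichney and Coston (2026) study a related estimator of prediction risk. Our split of $\widehat r-r_0$ into first-order terms and a product is the usual one in this literature. So is conditioning on the training data to bound a second moment (e.g., Kennedy, 2022, Lemma 1).

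**Studentization Under Product Rates.** Comparing estimated and true scores in the empirical $L^2$ norm is a standard step in variance estimation (e.g., Chernozhukov et al., 2023b). We owe to Shah and Peters (2020, Theorems 6 and 8) the idea that a product rate can control the denominator of a statistic as well as its numerator, without bounded estimates. Their results concern a different, one-sample statistic, the generalised covariance measure. Our contribution is to combine these ideas through (2), so that one lemma handles the numerator, the denominator, and both samples.

## 5 Conclusion

The validity of the doubly-robust interval of Guerdan et al. (2025) follows from one fact: the fitted pair $(\widehat\mu,\widehat r)$ is close to the true pair $(\mu_0,r_0)$ in the seminorm $\rho$. This makes both the M-estimation machinery and a separate variance analysis unnecessary for the main theorem. Like the original results, ours are asymptotic and assume no concept drift. The extension in Appendix B also keeps the original differentiability hypothesis, so nonsmooth scores such as those for quantiles need a further argument.

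---

> There are two appendices:
>
> - Appendix A completes the proof of Theorem 3.1.
> - Appendix B deduces the extension to M-estimators. It is not needed for Theorem 3.1.

## A Proofs of Results From Section 3

### A.1 Consequences of the Data-Generating Assumptions

Assumption 1 supplies two identities. The second is Lemma B.1 of Guerdan et al., which we reprove for completeness.

**Lemma A.1.** *We have $\mathbb E_s[Y-\mu_0\mid W,C]=0$. Moreover, $\mathbb E_s[\alpha_0q]=\mathbb E_t[q]$ for every nonnegative or $P_t$-integrable function $q(W,Y,\widehat Y)$.*

*Proof.* The first identity follows from ignorability. By parts 1, 2, and 4 of Assumption 1, the law of $(Y,\widehat Y)$ given $(W,C)$ under $P_s$ equals its law given $W$ under $P_t$. Let $\bar q(W)$ be the mean of $q$ under this common law. Since $\mathbb E_s[\alpha_0\mid W]=\omega_0$,

$$
\mathbb E_s[\alpha_0q]=\mathbb E_s[\alpha_0\bar q]=\mathbb E_s[\omega_0\bar q]=\mathbb E_t[\bar q]=\mathbb E_t[q].\qquad\square
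$$

### A.2 Bounding the Seminorm

We use Markov's inequality in conditional form. For a sequence of variables $A\ge0$ and $\sigma$-fields $\mathcal G$,

$$
\mathbb E[A\mid\mathcal G]=o_{\mathbb P}(1)\quad\Longrightarrow\quad A=o_{\mathbb P}(1). \tag{3}
$$

Indeed, for every $\eta>0$, bounded convergence gives $\mathbb P(A>\eta)\le\mathbb E\min\{1,\mathbb E[A\mid\mathcal G]/\eta\}\to0$.

**Lemma A.2.** *Suppose $\widehat\gamma$ is bounded. Let $f$ be a random function independent of $\mathcal D_t$, and let $g,h$ be random functions independent of $\mathcal D_{s,k}$. If*

$$
\mathbb E_tf+\mathbb E_sg=0\qquad\text{and}\qquad \|f\|_t+\|g\|_s+\sqrt{N_t}\,\mathbb E_s|h|=o_{\mathbb P}(1),
$$

*then $\rho(f,g+h)=o_{\mathbb P}(1)$.*

*Proof.* The first hypothesis gives $T(f,g)=(\mathbb P_{N_t}-\mathbb E_t)f+(\mathbb P_k-\mathbb E_s)g$. Centering cannot increase an $L^2$ norm and $\widehat\gamma\le N_t/n$, so $S(f,g)\le\|f\|_{N_t}+\sqrt{N_t/n}\,\|g\|_k$. Comparing $\ell_2$ and $\ell_1$ norms gives $\|h\|_k\le\sqrt n\,\mathbb P_k|h|$. Substituting these into $\rho(f,g+h)\le\rho(f,g)+\rho(0,h)$ yields

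$$
\begin{aligned}
\rho(f,g+h)\le{}&\Big\{\sqrt{N_t}\,|(\mathbb P_{N_t}-\mathbb E_t)f|+\|f\|_{N_t}\Big\}\\
&+\sqrt{N_t/n}\,\Big\{\sqrt n\,|(\mathbb P_k-\mathbb E_s)g|+\|g\|_k\Big\}+\Big\{2\sqrt{N_t}\,\mathbb P_k|h|\Big\}.
\end{aligned}
$$

Given $f$, the target observations are i.i.d., so each summand in the first pair of braces has second moment at most $\|f\|_t^2$. The same reasoning applies to $g$ on the source fold. Conditionally on $f$, $g$, and $h$ respectively, the three expressions in braces therefore have means at most

$$
2\|f\|_t,\qquad 2\|g\|_s,\qquad 2\sqrt{N_t}\,\mathbb E_s|h|.
$$

Each expression is $o_{\mathbb P}(1)$ by (3), and $N_t/n=K\widehat\gamma$ is bounded. $\square$

The three expressions are conditioned separately, so $g$ and $h$ may depend on $\mathcal D_t$.

### A.3 Proof of Theorem 3.1

*Proof.* Fix a fold. We may assume that $\|a\|_s$ and $\|b\|_s$ are finite: replacing an estimate by the truth whenever its error norm is infinite preserves (1) and changes the output with vanishing probability.

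**Removing the fitted functions:** Expanding the product $\widehat r=(\alpha_0+a)(Y-\mu_0-b)$ gives

$$
\widehat r-r_0=\underbrace{a\,(Y-\mu_0)-\alpha_0b}_{g}\;+\;\underbrace{(-ab)}_{h}.
$$

Lemma A.1, boundedness, and Cauchy–Schwarz give

$$
\|b\|_t^2=\mathbb E_s[\alpha_0b^2]\le B\|b\|_s^2,\qquad \|g\|_s\le2B\|a\|_s+B\|b\|_s,\qquad \mathbb E_s|h|\le\|a\|_s\|b\|_s .
$$

Since $a$ is a function of $(W,C)$, Lemma A.1 also gives $\mathbb E_sg=-\mathbb E_tb$. By (1) and Condition 2, Lemma A.2 applies with $f=b$. The right side of (2) is therefore $o_{\mathbb P}(1)$.

**Taking limits:** By the law of large numbers, $S(\mu_0,r_0)^2$ converges in probability to $\mathrm{Var}_t[\mu_0]+\gamma\,\mathbb E_s[r_0^2]$, which equals $\sigma^2$ by ignorability. Hence (2) gives

$$
\widehat\theta_k=\mathbb P_{N_t}\mu_0+\mathbb P_kr_0+o_{\mathbb P}(N_t^{-1/2}),\qquad \widehat\sigma_k^2\xrightarrow{\mathbb P}\sigma^2. \tag{4}
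$$

Averaging over the $K$ folds, we obtain $\widehat\sigma^2\xrightarrow{\mathbb P}\sigma^2$ and

$$
\sqrt{N_t}\,(\widehat\theta-\theta_t)=\sqrt{N_t}\,\mathbb P_{N_t}(\mu_0-\theta_t)+\sqrt{\widehat\gamma}\,\sqrt{N_s}\,\mathbb P_{N_s}r_0+o_{\mathbb P}(1).
$$

The two averages are independent, and each has bounded i.i.d. summands. They are centered because $\mathbb E_t\mu_0=\theta_t$ by the absence of concept drift and $\mathbb E_sr_0=0$ by Lemma A.1. The central limit theorem gives the limit $\mathcal N(0,\sigma^2)$. When $\sigma^2>0$, Slutsky's lemma gives the studentized limit, and the coverage statement follows. $\square$

## B Extension to General M-Estimators

We now recover Theorems C.1 and C.4 and Corollary C.3 of Guerdan et al. Let $m_\theta=m(W,Y;\theta)\in\mathbb R^d$ be a score, and put $M(\theta):=\mathbb E_tm_\theta$. We write $|\cdot|$ for the Euclidean or operator norm and $x^{\otimes2}:=xx^\top$.

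**Assumption 2.** The parameter set $\Theta\subset\mathbb R^d$ is compact. The score is continuous on $\Theta$ and continuously differentiable in $\theta$, with $|m_\theta|\le D$ and $|\nabla m_\theta|\le D$ for a constant $D$. The function $M$ has a unique zero $\theta_t$, which lies in the interior of $\Theta$. The matrix $J_0:=\mathbb E_t\nabla m_{\theta_t}$ is invertible.

In this appendix, define

$$
\psi_0:=\mathbb E_s[m_{\theta_t}\mid W],\qquad r_0:=\alpha_0(m_{\theta_t}-\psi_0),\qquad V_0:=\mathbb E_t\psi_0^{\otimes2}+\gamma\,\mathbb E_sr_0^{\otimes2}.
$$

On each fold, the algorithm fits $\widehat\psi(W,\widehat Y)$ in place of $\widehat\mu$ and sets $\widehat r_\theta:=\widehat\alpha\,(m_\theta-\widehat\psi)$. As in the original statement, $\widehat\theta_k\in\Theta$ is taken to be a root of $\widehat M(\theta):=T(\widehat\psi,\widehat r_\theta)$. Put

$$
\widehat J_k:=\mathbb P_k[\widehat\alpha\,\nabla m_{\widehat\theta_k}],\qquad \widehat V_k:=\mathbb P_{N_t}\widehat\psi^{\otimes2}+\widehat\gamma\,\mathbb P_k\widehat r_{\widehat\theta_k}^{\otimes2}.
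$$

The outputs are $\widehat\theta:=\frac1K\sum_k\widehat\theta_k$ and $\widehat\Sigma:=\frac1K\sum_k\widehat J_k^{-1}\widehat V_k\widehat J_k^{-\top}$.

**Theorem B.1.** *Suppose Assumptions 1 and 2 hold and $\alpha_0\le B$ almost surely under $P_s$. Suppose also that Conditions 1 and 2 of Theorem 3.1 hold with $b:=\widehat\psi-\psi_0$. Then*

$$
\widehat\theta-\theta_t=-J_0^{-1}\big(\mathbb P_{N_t}\psi_0+\mathbb P_{N_s}r_0\big)+o_{\mathbb P}(N_t^{-1/2}),\qquad \widehat\Sigma\xrightarrow{\mathbb P}\Sigma_0:=J_0^{-1}V_0J_0^{-\top}.
$$

*If $\Sigma_0$ is positive definite, then $\sqrt{N_t}\,\widehat\Sigma^{-1/2}(\widehat\theta-\theta_t)\Rightarrow\mathcal N(0,I_d)$.*

The proof uses the classical uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4). Suppose $q_\theta(z)$ is measurable in $z$, continuous in $\theta$ on a compact set, and dominated by an integrable function of $z$. Then its mean is continuous in $\theta$, and its i.i.d. sample averages converge to that mean uniformly in $\theta$, in probability.

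*Proof.* Fix a fold and a closed ball $\mathcal B$ centered at $\theta_t$ in the interior of $\Theta$.

**Applying the result for means:** For $v\in\mathbb R^d$, the bounded "rating" $v^\top m_{\theta_t}$ is a function of $(W,Y)$, so it satisfies Assumption 1. Its regression function is $v^\top\psi_0$ and its target mean is zero. Equation (4), which did not require a positive variance, gives

$$
\widehat M(\theta_t)=\mathbb P_{N_t}\psi_0+\mathbb P_kr_0+o_{\mathbb P}(N_t^{-1/2}),\qquad S(v^\top\widehat\psi,\,v^\top\widehat r_{\theta_t})^2\xrightarrow{\mathbb P}v^\top V_0v. \tag{5}
$$

In particular, $\widehat M(\theta_t)=O_{\mathbb P}(N_t^{-1/2})$.

**Solving the equation:** Let $q_\theta$ be an entry of $m_\theta$ with $\theta\in\Theta$, or an entry of $\nabla m_\theta$ with $\theta\in\mathcal B$. By (3), $\|a\|_k=o_{\mathbb P}(1)$. Lemma A.1 and the uniform law then give

$$
\sup_\theta\big|\mathbb P_k[\widehat\alpha q_\theta]-\mathbb E_tq_\theta\big|\le D\|a\|_k+\sup_\theta\big|(\mathbb P_k-\mathbb E_s)[\alpha_0q_\theta]\big|=o_{\mathbb P}(1). \tag{6}
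$$

Thus $\widehat M(\theta)=\widehat M(\theta_t)+\mathbb P_k[\widehat\alpha(m_\theta-m_{\theta_t})]$ converges uniformly in probability to $M(\theta)$, and so $M(\widehat\theta_k)=o_{\mathbb P}(1)$. Since $M$ is continuous with a unique zero on a compact set, $\widehat\theta_k\xrightarrow{\mathbb P}\theta_t$.

With probability tending to one, $\widehat\theta_k\in\mathcal B$ and

$$
0=\widehat M(\theta_t)+\bar J\,(\widehat\theta_k-\theta_t),\qquad \bar J:=\int_0^1\mathbb P_k\big[\widehat\alpha\,\nabla m_{\theta_t+u(\widehat\theta_k-\theta_t)}\big]\,du .
$$

By (6) and continuity of $\theta\mapsto\mathbb E_t\nabla m_\theta$, both $\bar J$ and $\widehat J_k$ converge in probability to $J_0$. Hence $\widehat\theta_k-\theta_t=-J_0^{-1}\widehat M(\theta_t)+o_{\mathbb P}(N_t^{-1/2})$. Substituting (5) and averaging over folds proves the expansion.

**Estimating the covariance:** We have

$$
v^\top\widehat V_kv=S(v^\top\widehat\psi,\,v^\top\widehat r_{\widehat\theta_k})^2+(v^\top\mathbb P_{N_t}\widehat\psi)^2 .
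$$

For the last term, $|\mathbb P_{N_t}\widehat\psi|\le|\mathbb P_{N_t}\psi_0|+\mathbb P_{N_t}|b|=o_{\mathbb P}(1)$. This follows from the law of large numbers and (3), since $\mathbb E_t\psi_0=0$ and $\mathbb E_t|b|\le\sqrt B\,\|b\|_s$.

Because $S$ is a seminorm, replacing $\widehat\theta_k\in\mathcal B$ by $\theta_t$ changes its value by at most

$$
\sqrt{\widehat\gamma}\,D\,|v|\,|\widehat\theta_k-\theta_t|\,(B+\|a\|_k)=o_{\mathbb P}(1).
$$

By (5), $v^\top\widehat V_kv\xrightarrow{\mathbb P}v^\top V_0v$ for every $v$. Polarization gives $\widehat V_k\xrightarrow{\mathbb P}V_0$, and hence $\widehat\Sigma\xrightarrow{\mathbb P}\Sigma_0$. The multivariate central limit theorem and Slutsky's lemma give the last claim. $\square$
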